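# The Lifetime of a Stable Coreset: Sharp Exponents for Smoothed Nonconvex Losses under Langevin Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A coreset is chosen at one set of weights and then used at others. We determine how fast its advantage over random sampling decays. The losses are arbitrary bounded functions, smoothed by Gaussian weight noise of scale $\sigma$. The weights follow continuous-time Langevin dynamics started from the posterior.

A rule based on $2M$ perturbed forward passes per example reduces the worst-case squared gradient error at time $t$ by a factor $M^{\alpha(t)}$, where $\alpha(t)=1/(2e^{2t/\sigma^2}-1)$. This holds up to logarithms, for $M$ at most the inverse mean sharpness of the examples, and the upper bound extends to all higher derivatives. No rule using the same probes has a better exponent. When the total sharpness of $n$ examples is at most a suitable power of $\log n$, the smallest coreset that reproduces the Bayesian sampler for a fixed time $t$ has worst-case size $n^{1-e^{-2t/\sigma^2}+o(1)}$.

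The upper bounds do not depend on the dimension. They follow from a hypercontractive inequality that requires neither convexity nor mixing. The lower bounds use high-dimensional instances with nonconvex priors.

## 1 Introduction

Gradient-matching methods replace a training set by a small weighted subset and refresh it as the model changes [2, 3]. They face two recurring difficulties: the subset goes stale, and a random subset is hard to beat [4]. Chang and Khanna [1] address both by smoothing the losses with Gaussian weight perturbations and selecting from $M$ perturbed models. Their theory takes the accuracy of the coreset as a hypothesis. It credits the perturbations with an $M$-fold reduction in variance by treating their errors as uncorrelated.

This leaves open how much selection gains over random sampling, and for how long the gain lasts.

The usual argument for keeping a coreset is that the weights have not moved far [5]. For Gaussian convolutions, such arguments work at distances comparable to $\sigma$ [6]. In dimension $d$, however, the noise of a posterior sampler covers that distance in time about $\sigma^2/d$.

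We show that the correct time scale is $\sigma^2$, whatever the dimension and however steep or nonconvex the landscape. The decay is governed by two exponents:

$$
\alpha(t)=\frac{1}{2e^{2t/\sigma^2}-1},\qquad \theta(t)=1-e^{-2t/\sigma^2}. \tag{1}
$$

For bounded smoothed losses and Langevin dynamics at equilibrium, our contributions are as follows.

- **Hypercontractivity without curvature.** We bound how much an example's importance can grow along the dynamics. The inequality has constant one and involves no convexity, smoothness or mixing constant of the potential (Theorem 3.2).
- **The value of $M$ perturbations.** One selection rule gains a factor $M^{\alpha(t)}$ at all times $t$ simultaneously (Theorem 3.3). For gradients, this exponent is optimal (Theorem 4.1).
- **The cost of not reselecting.** With polylogarithmic total sharpness, a coreset of size $n^{\theta(t)+o(1)}$ reproduces the trajectory up to a fixed time $t$ (Theorem 3.4). A selector that knows all the losses cannot improve the exponent (Theorem 4.2). Reselecting $O(\log n)$ times reduces the size to a power of $\log n$.

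Appendix A.1 discusses earlier work.

## 2 Background

Let $\ell_1,\dots,\ell_n:\mathbb R^d\to[0,1]$ be Borel functions, such as the classification errors or clipped losses of any network. With $Z\sim N(0,I)$, set

$$
\bar\ell_i(w)=\mathbb E\,\ell_i(w+\sigma Z),\qquad L=\frac1n\sum_{i=1}^n\bar\ell_i .
$$

A coreset is a set $S\subseteq[n]$ with weights $\omega_i$. Its induced loss is $L_S=\frac1n\sum_{i\in S}\omega_i\bar\ell_i$.

The posterior is $\pi\propto e^{-V}$, where $V=V_0+\beta L$ and $\beta\ge0$. The Bayesian choice is $\beta=n$. We assume that $e^{-V_0}$ is integrable and that $\nabla V_0$ is Lipschitz. The Lipschitz constant appears in no bound. The full-data sampler is

$$
dW_s=-\nabla V(W_s)\,ds+\sqrt2\,dB_s,\qquad W_0\sim\pi. \tag{2}
$$

The *coreset sampler* starts at the same $W_0$ and uses $V_0+\beta L_S$ in place of $V$. Selection may depend on $W_0$, but not on the future noise $B$.

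> **Algorithm 1.** Input: weights $w$, budget $k$, integer $M\ge1$.
>
> 1. Draw independent standard Gaussians $Z_1,Z_1',\dots,Z_M,Z_M'$.
> 2. For each $i$, compute $r_i=1+\sum_{l=1}^M|\ell_i(w+\sigma Z_l)-\ell_i(w+\sigma Z_l')|$.
> 3. Keep each $i$ independently with probability $p_i=\min\{1,kr_i/(3n)\}$, and give it weight $1/p_i$.

## 3 Stability Along Posterior Trajectories: How Long Landscapes Stay Aligned

Selection helps when few examples react to a perturbation of the weights. The following quantity measures this.

**Definition 3.1 (Sharpness).** The sharpness of example $i$ at $w$ is

$$
q_i(w)=\min_{c\in[0,1]}\mathbb E\,|\ell_i(w+\sigma Z)-c| .
$$

An instance has *mean sharpness at most* $\mu\in(0,1]$ if $\frac1n\sum_i\mathbb E_\pi q_i\le\mu$. We write $\Lambda=1+\log(1/\mu)$.

Taking $c=0$ shows that the mean sharpness is at most the posterior training loss. It can be much smaller. Under the 0–1 loss, for instance, a mislabeled example that the model consistently gets wrong has small sharpness.

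**Algorithm.** Algorithm 1 mixes uniform sampling with sampling by estimated sharpness. Its error is large if an example that looked flat at $W_0$ becomes sharp at $W_t$. Gaussian smoothing makes $\sqrt{2\log(1/\max\{q_i,\mu\})}$ a $1/\sigma$-Lipschitz function (Lemma A.1). Together with reversibility, this property limits such changes.

**Theorem 3.2 (Hypercontractivity without curvature).** Let $u:\mathbb R^d\to(0,1]$ be bounded away from zero, and suppose $\sqrt{2\log(1/u)}$ is $1/\sigma$-Lipschitz. For $a>0$ and $t\ge0$, put

$$
b=\frac{a}{(1+a)e^{2t/\sigma^2}-a}.
$$

Then the process (2) satisfies

$$
\mathbb E\left[\frac{u(W_s)^{1+a}}{u(W_0)^{b}}\right]\le\mathbb E_\pi u\qquad\text{for all }0\le s\le t. \tag{3}
$$

**Discussion.** Classical hypercontractivity is equivalent to a log-Sobolev inequality for $\pi$ [15], whose constant can be enormous for a multimodal posterior. Inequality (3) asks for regularity of $u$ instead, and smoothing supplies that regularity for every bounded loss. Both exponents in (1) come from it: $b=\alpha(t)$ when $a=1$, and $b/a\to1-\theta(t)$ as $a\to0$.

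**Theorem 3.3 (Landscape alignment).** Suppose the mean sharpness is at most $\mu$, and let $1\le M\le1/\mu$. Run Algorithm 1 at $W_0$. Then $\mathbb E|S|\le k$, and for every $t\ge0$ and $j\ge1$,

$$
\mathbb E\,\big\|\nabla^jL_S(W_t)-\nabla^jL(W_t)\big\|_F^2\;\le\;\frac{45\,j!\,\Lambda^j}{\sigma^{2j}}\cdot\frac{\mu}{k\,M^{\alpha(t)}} . \tag{4}
$$

**Discussion.** The worst-case squared gradient error of uniform sampling is at least of order $\mu/(k\sigma^2)$ for $k\ge1/\mu$ (Theorem 4.1 with $M=1$). Up to logarithms, an $M$-fold gain is therefore available at the moment of selection. It falls to about $M^{0.69}$ at $t=0.1\sigma^2$ and to $M^{0.07}$ at $t=\sigma^2$. The case $j=2$ aligns Hessians in Frobenius norm, although the algorithm computes no derivatives.

**Sampling guarantees.** We next compare the two samplers. Let $P$ and $Q$ be the laws of the full-data trajectory and the coreset trajectory, each taken jointly with the coresets selected along it.

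**Theorem 3.4.** Suppose the mean sharpness is at most $\mu$. There is an absolute constant $C$ for which the following hold.

(a) *One coreset.* Let $t>0$ and $\varepsilon\in(0,1)$, and put $\Gamma=C(1+\beta\mu)^2(1+\Lambda^2t/\sigma^2)^2\varepsilon^{-3}$. Run Algorithm 1 at $W_0$ with $M=\lfloor1/\mu\rfloor$ and

$$
k\ \ge\ \mu^{-\theta(t)}\;\Gamma\exp\!\big(2\sqrt{\Lambda\log\Gamma}\big).
$$

Then $\mathrm{TV}(P,Q)\le\varepsilon$ on the time interval $[0,t]$.

(b) *Reselection.* Let $1\le M\le1/\mu$, and rerun Algorithm 1 at the current weights every $\sigma^2/\Lambda$ units of time. On any interval $[0,T]$,

$$
\mathrm{KL}(P\,\|\,Q)\le\frac{C\beta^2\mu\Lambda T}{kM\sigma^2}.
$$

Under $P$, each coreset has expected size at most $k$.

**Discussion.** Take $\beta=n$, $\mu=(\log n)^K/n$ and $M=\lfloor 1/\mu\rfloor$, and fix $K$, $t/\sigma^2$ and $\varepsilon$. Part (a) gives size $n^{\theta(t)}\exp(O(\sqrt{\log n\log\log n}))$. Part (b) covers the same interval with $O(\log n)$ coresets of size $O((\log n)^{2K+1})$.

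The stability definition of [1] averages the error over a Gaussian centered at a fixed point. For that definition, the classical Gaussian inequality can replace Theorem 3.2, and no equilibrium assumption is needed.

**Proposition 3.5.** Fix $\bar w\in\mathbb R^d$ and $\tau>0$. Suppose the sharpness at $\bar w$, measured with noise scale $\sqrt{\sigma^2+\tau^2}$, averages at most $\mu$ over the examples. Run Algorithm 1 at $\bar w$ with that noise scale and $1\le M\le1/\mu$. Then $\mathbb E|S|\le k$, and (4) holds at $W\sim N(\bar w,\tau^2I)$, with constant $90$ and exponent $\sigma^2/(\sigma^2+2\tau^2)$ in place of $45$ and $\alpha(t)$.

## 4 Lower Bounds: When Does Selection Stop Helping

An *$M$-probe selector* sees $W_0$, the $2M$ perturbed points of Algorithm 1, and the germ of every loss at each of those points. It therefore has all values and derivatives there, but no other information about the instance. An *unrestricted selector* sees $W_0$ and the entire instance. Both may randomize, use unlimited computation and output arbitrary real weights.

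**Theorem 4.1.** Fix $t\ge0$ and $\beta\ge0$. There is $c>0$, depending only on $t/\sigma^2$, such that the following hold for all $\mu\in(0,1]$ and $k\ge1$.

(a) Let $1\le M\le1/\mu$ and $k\ge1/(M\mu)$. Every $M$-probe selector with $\mathbb E|S|\le k$ has an instance with $\mathbb E_\pi L\le\mu$ on which

$$
\mathbb E\|\nabla L_S(W_t)-\nabla L(W_t)\|^2\ge\frac{c}{\sigma^2\log^2(eM)}\cdot\frac{\mu}{kM^{\alpha(t)}}.
$$

(b) There is an instance with $\mathbb E_\pi L\le\mu$ on which every unrestricted selector with $\mathbb E|S|\le k$ has error at least $c\mu^{1+\alpha(t)}/(k\sigma^2\Lambda^2)$.

The instances have $n=d=\Theta(k)$.

**Discussion.** At each fixed time, the gradient bound in Theorem 3.3 is optimal within a factor $O(\Lambda^3)$. By part (b), additional information cannot improve the exponent once $M$ reaches $1/\mu$.

**Theorem 4.2.** Fix $t/\sigma^2>0$ and let $\beta=n$. There are a constant $K$ and instances of dimension $\lceil n^{\theta(t)}\rceil$, with $\mathbb E_\pi[nL]\le(\log n)^K$, that have the following property. For every unrestricted selector with $\mathbb E|S|=o(n^{\theta(t)})$, the law of the coreset sampler at time $t$ is at total variation distance $1-o(1)$ from $\pi$.

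**Discussion.** With Theorem 3.4(a), this identifies $\theta(t)$ as the exact worst-case exponent. Above it, the entire trajectory can be reproduced. Below it, even the final sample can be wrong.

## 5 Future Directions and Limitations

The trajectory results concern the smoothed objective and continuous-time dynamics at equilibrium. They do not cover the initial descent of SGD. They count retained examples and reselections, and do not establish a saving in total computation: Algorithm 1 uses $2Mn$ loss evaluations, and the samplers use exact smoothed gradients. The lower bounds use nonconvex priors, so better exponents may hold for Gaussian priors or log-concave posteriors. We report no experiments.

## A Appendix

### A.1 Related work

**Coreset methods.** Selecting coresets for Gaussian-smoothed losses from sampled perturbations is the proposal of [1]. CREST [3] decides when to reselect by monitoring a quadratic approximation, and sequential coresets [5] are valid within a Euclidean ball. Sampling by gradient size or by prediction variability is well established [7, 8], and Algorithm 1 belongs to that family. What is new here is the rate at which its benefit decays and the optimality of that rate.

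**Bayesian methods.** Bayesian coresets were introduced in [9]. The mean squared gradient error is the weighted Fisher norm used in [10]. The closest general guarantees give polylogarithmic sizes in large-data limits, under strong log-concavity and local smoothness [11] or under subexponentiality and an alignment condition [12]. These approximate the whole posterior with one subset. We allow the subset to depend on a posterior draw and ask how long it remains usable, for arbitrary data. Firefly Monte Carlo [13] also uses a changing subset, but requires tractable lower bounds on the likelihood terms.

**Smoothing and functional inequalities.** Lemma A.1(a) is a form of Hamilton's heat-equation estimate [17]. The related Hessian stability of convex Gaussian convolutions is proved in [6]. Our proof of Theorem 3.2 combines Gross's varying exponent [15] with Davies's exponential weights [16]. Nonnegativity of a relative entropy takes the place of their log-Sobolev inequality. We also use the forward–backward decomposition of [18] and the Girsanov comparison familiar from [20].

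**Conventions and standard facts.** Rescaling space by $\sigma$ and time by $\sigma^2$ lets us take $\sigma=1$ in every proof. We use three standard results.

1. The process (2) is stationary and reversible. Its semigroup $P_s$ is self-adjoint on $L^2(\pi)$. Its generator satisfies $\int g\,\mathcal Lv\,d\pi=-\int\nabla g\cdot\nabla v\,d\pi$ for $v\in D(\mathcal L)$ and $g\in H^1(\pi)$ [19].
2. Nelson's inequality [14]: the Gaussian noise operator satisfies $\|T_\rho F\|_q\le\|F\|_p$ when $1<p\le q$ and $\rho^2\le(p-1)/(q-1)$. In particular, a degree-$j$ Hermite polynomial $H$ has $\|H\|_q\le(q-1)^{j/2}\|H\|_2$ for $q\ge2$.
3. Girsanov's formula: suppose two processes have the same initial law and noise $\sqrt2\,dB$, and their drifts differ by a bounded adapted process $D$. Their KL divergence is $\frac14\mathbb E\int\|D_s\|^2ds$, with the expectation taken under the first law.

### A.2 Proof of Theorem 3.2

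The exponent $b$ decreases with $t$, and $u\le1$. It therefore suffices to prove (3) at $s=t$.

Put $\psi=\log(1/u)$. This function is bounded and Lipschitz, and the hypothesis gives

$$
\|\nabla\psi\|^2\le2\psi\quad\text{almost everywhere}. \tag{5}
$$

Let $\nu$ be the probability measure $u\pi/\mathbb E_\pi u$. Define

$$
v=v_s=P_s(u^{1+a}),\qquad \lambda=\lambda(s)=\frac{a}{1+a}e^{-2s},\qquad \gamma=\frac{2\lambda}{1-\lambda},
$$

and

$$
J(s)=\int\big(v\,u^{-1/(1-\lambda)}\big)^{1+\lambda}d\nu=\frac1{\mathbb E_\pi u}\int v^{1+\lambda}e^{\gamma\psi}\,d\pi .
$$

Since $1/(1-\lambda(0))=1+a$, we have $J(0)=1$. We will show that $J(s)\le1$ for all $s$.

The functions $v_s$ take values in a fixed compact subinterval of $(0,\infty)$. The map $s\mapsto v_s$ is continuous in $L^2(\pi)$, and continuously differentiable for $s>0$ with derivative $\mathcal Lv_s$. Thus $J$ is continuous, and differentiable for $s>0$.

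Write $\langle\cdot\rangle$ for expectation under the probability measure $\nu_s\propto v^{1+\lambda}e^{\gamma\psi}\pi$. Integrating by parts against $v^\lambda e^{\gamma\psi}\in H^1(\pi)$ gives

$$
(\log J)'=\Big\langle\lambda'\log v+\gamma'\psi-(1+\lambda)\big(\lambda\|\nabla\log v\|^2+\gamma\,\nabla\log v\cdot\nabla\psi\big)\Big\rangle .
$$

We bound the three terms separately.

*The gradient term.* Completing the square and applying (5) bounds its contribution by

$$
\frac{(1+\lambda)\gamma^2}{4\lambda}\big\langle\|\nabla\psi\|^2\big\rangle\le\frac{2\lambda(1+\lambda)}{(1-\lambda)^2}\langle\psi\rangle .
$$

*The logarithmic term.* We have

$$
0\le\mathrm{KL}(\nu_s\|\nu)=(1+\lambda)\Big\langle\log v+\frac{\psi}{1-\lambda}\Big\rangle-\log J .
$$

Since $\lambda'=-2\lambda$, it follows that

$$
\lambda'\langle\log v\rangle\le-\frac{2\lambda}{1+\lambda}\log J+\frac{2\lambda}{1-\lambda}\langle\psi\rangle .
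$$

*The weight term.* Direct differentiation gives $\gamma'=-4\lambda/(1-\lambda)^2$.

The three coefficients of $\langle\psi\rangle$ sum to

$$
\frac{2\lambda}{(1-\lambda)^2}\big[(1+\lambda)+(1-\lambda)-2\big]=0 .
$$

Hence $(\log J)'\le-\frac{2\lambda}{1+\lambda}\log J$. Equivalently, $(\log J)/(1+\lambda)$ is nonincreasing, so $J(t)\le1$.

Finally, $1/(1-\lambda(t))=1+b$. By Jensen's inequality,

$$
\frac{\mathbb E\big[u(W_t)^{1+a}u(W_0)^{-b}\big]}{\mathbb E_\pi u}=\int v_t\,u^{-1-b}\,d\nu\le J(t)^{1/(1+\lambda(t))}\le1 .\qquad\blacksquare
$$

### A.3 Proofs of Theorem 3.3 and Proposition 3.5

Set $u_i=\max\{q_i,\mu\}$.

**Lemma A.1.**

(a) The function $\sqrt{2\log(1/u_i)}$ is $1$-Lipschitz.

(b) For $j\ge1$, we have $\|\nabla^j\bar\ell_i\|_F\le e\sqrt{j!}\,\Lambda^{j/2}u_i$ everywhere.

(c) If Algorithm 1 is run at $w$ with $M\le1/\mu$, then $\mathbb Er_i\le1+2Mq_i(w)$, and $\mathbb Er_i^{-b}\le(Mu_i(w))^{-b}$ for all $b\in[0,1]$.

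*Proof.* (a) Let $g:\mathbb R^d\to[0,1]$ be Borel and not almost everywhere constant, and put $\bar g(w)=\mathbb Eg(w+Z)$. The vector $x=\nabla\log\bar g(w)$ is the mean of $Z$ under the tilt $g(w+Z)/\bar g(w)$. Jensen's inequality gives

$$
e^{\|x\|^2}\le\frac{\mathbb E[g(w+Z)e^{x\cdot Z}]}{\bar g(w)}\le\frac{e^{\|x\|^2/2}}{\bar g(w)} .
$$

Thus $\|\nabla\log\bar g\|^2\le2\log(1/\bar g)$, so $\sqrt{2\log(1/\max\{\bar g,\mu\})}$ is $1$-Lipschitz. This is also true when $g$ is almost everywhere constant. Apply it to $g=|\ell_i-c|$ and take the supremum over $c$.

(b) Let $T$ be a symmetric $j$-tensor of unit Frobenius norm. Its Hermite polynomial $H_T$ has mean zero and second moment $j!$. For the minimizing $c$ in Definition 3.1,

$$
\langle T,\nabla^j\bar\ell_i(w)\rangle=\mathbb E[(\ell_i(w+Z)-c)H_T(Z)] .
$$

Apply Hölder's and Nelson's inequalities with exponent $1+\Lambda$ on $H_T$. Since $|\ell_i-c|\le1$, the result is at most

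$$
q_i(w)^{1-1/(1+\Lambda)}\Lambda^{j/2}\sqrt{j!}\;\le\;u_i(w)\,\mu^{-1/(1+\Lambda)}\Lambda^{j/2}\sqrt{j!},
$$

and $\mu^{-1/(1+\Lambda)}\le e$.

(c) Write $r_i=1+Y_1+\dots+Y_M$, where the $Y_l\in[0,1]$ are independent with common mean $y$. Conditioning on $Z_l'$ gives $y\ge q_i(w)$, and the triangle inequality gives $y\le2q_i(w)$. For another independent copy $Y_0$, with the convention $0/0=0$,

$$
y\,\mathbb E\frac1{r_i}=\mathbb E\frac{Y_0}{r_i}\le\mathbb E\frac{Y_0}{Y_0+\dots+Y_M}\le\frac1{M+1}.
$$

Also $1/r_i\le1\le1/(M\mu)$. Therefore $\mathbb Er_i^{-1}\le1/(Mu_i(w))$, and Jensen's inequality gives the claim for $b\le1$. $\blacksquare$

*Proof of Theorem 3.3.* Lemma A.1(c) gives $\mathbb E|S|\le\frac k3(1+2M\mu)\le k$.

Let $\xi_i$ indicate that $i\in S$, so that

$$
L_S-L=\frac1n\sum_i(\xi_i/p_i-1)\bar\ell_i .
$$

Given the trajectory and the probes, the coefficients are independent and centered. With $\alpha=\alpha(t)$, their variances satisfy $1/p_i-1\le3n/(kr_i)\le3n/(kr_i^\alpha)$. The probes are independent of the trajectory. Lemma A.1 therefore bounds the left side of (4) by

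$$
\frac{3e^2j!\,\Lambda^j}{kM^\alpha}\cdot\frac1n\sum_i\mathbb E\frac{u_i(W_t)^2}{u_i(W_0)^\alpha}.
$$

By Theorem 3.2 with $a=1$, the last average is at most $\frac1n\sum_i\mathbb E_\pi u_i\le2\mu$. Since $6e^2<45$, this proves (4). $\blacksquare$

*Proof of Proposition 3.5.* Let $q_i'$ be the sharpness at $\bar w$ at the larger noise scale, let $c_i$ attain it, and put $u_i'=\max\{q_i',\mu\}$. Set $\rho^2=\tau^2/(1+\tau^2)$ and $\alpha'=1/(1+2\tau^2)$.

For $F(z)=|\ell_i(\bar w+\sqrt{1+\tau^2}\,z)-c_i|$, we have $q_i(\bar w+\tau z)\le T_\rho F(z)$. Nelson's inequality gives

$$
\mathbb Eq_i(W)^2\le\|F\|_{1+\rho^2}^2\le(q_i')^{1+\alpha'},\qquad\text{so}\qquad \mathbb Eu_i(W)^2\le2(u_i')^{1+\alpha'}.
$$

Now repeat the preceding proof, using Lemma A.1(c) at the larger scale to get $\mathbb Er_i^{-\alpha'}\le(Mu_i')^{-\alpha'}$. $\blacksquare$

### A.4 Proof of Theorem 3.4

We need a version of (3) that is uniform in time.

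**Lemma A.2.** Let $0<a\le1$, and let $b$ be as in Theorem 3.2. Then

$$
\mathbb E\,\frac{\sup_{s\le t}u_i(W_s)^{1+a}}{u_i(W_0)^b}\le9(1+36\Lambda^2t)\,\mathbb E_\pi u_i .
$$

*Proof.* Let $g$ be smooth and $1$-Lipschitz. On $[0,h]$, the martingale

$$
N_s=g(W_s)-g(W_0)-\int_0^s\mathcal Lg(W_r)\,dr
$$

has quadratic variation at most $2h$. Let $\hat N$ be the same martingale for the reversed process $(W_{h-s})$. The drift integrals cancel in the identity

$$
2\big(g(W_s)-g(W_0)\big)=N_s-(\hat N_h-\hat N_{h-s}).
$$

Applying the exponential martingale inequality to $N$ and $\hat N$ at level $2x/3$ yields

$$
\Pr\Big[\sup_{s\le h}|g(W_s)-g(W_0)|>x\Big]\le4e^{-x^2/(9h)} .
$$

By mollification, this holds for every $1$-Lipschitz $g$.

The function $\log u_i$ is $\sqrt{2\Lambda}$-Lipschitz. Take $h=1/(36\Lambda^2)$ and an interval $[lh,(l+1)h]$ with $lh\le t$. Outside an event of probability $4e^{-2\Lambda}\le\mu^2$, we have $u_i(W_s)\le e\,u_i(W_{lh})$ throughout this interval. On the exceptional event, the ratio in the lemma is at most $1/\mu$.

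By Theorem 3.2, the interval contributes at most $e^2\mathbb E_\pi u_i+\mu\le9\,\mathbb E_\pi u_i$. There are at most $1+t/h$ such intervals. $\blacksquare$

*Proof of part (a).* Regard $D_s=\beta\nabla(L_S-L)(W_s)$ as an element of the Hilbert space $L^2([0,t];\mathbb R^d)$, and fix $a\in(0,1]$.

For independent centered Hilbert-space vectors $X_i$, symmetrization gives

$$
\mathbb E\Big\|\sum_iX_i\Big\|^{1+a}\le4\,\mathbb E\Big(\sum_i\|X_i\|^2\Big)^{(1+a)/2}\le4\sum_i\mathbb E\|X_i\|^{1+a}.
$$

Given the probes and the trajectory, we also have

$$
\mathbb E|\xi_i/p_i-1|^{1+a}\le2\big(3n/(kr_i)\big)^a\le2(3n/k)^a\,r_i^{-b},
$$

because $b\le a$. Combine these bounds with Lemmas A.1 and A.2 and with $M\ge1/(2\mu)$. For an absolute constant $C'$,

$$
\mathbb E\|D\|^{1+a}\le C'(1+\beta\mu)^2(1+\Lambda^2t)^2\,\mu^{b-a}k^{-a}.
$$

Take $C\ge\max\{2C',e\}$. Then the right side is at most $\varepsilon^3/2$ whenever

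$$
k\ge\Gamma^{1/a}\mu^{-(1-b/a)}. \tag{6}
$$

Now $b/a\ge e^{-2t}/(1+a)\ge e^{-2t}-a$. Choose $a=\min\{1,\sqrt{\log\Gamma/\Lambda}\}$. Then

$$
\Gamma^{1/a}\mu^{-a}\le\Gamma\exp\big(2\sqrt{\Lambda\log\Gamma}\big),
$$

so the stated budget satisfies (6). Markov's inequality gives $\Pr[\|D\|\ge\varepsilon]\le\varepsilon/2$.

Let $R$ be the law of a process that follows the full-data drift until $\int_0^s\|D_r\|^2dr$ reaches $\varepsilon^2$, and follows the coreset drift afterwards. Coupling gives $\mathrm{TV}(P,R)\le\varepsilon/2$. Girsanov's formula gives $\mathrm{KL}(R\|Q)\le\varepsilon^2/4$, so Pinsker's inequality gives $\mathrm{TV}(R,Q)\le\varepsilon/2$. $\blacksquare$

*Proof of part (b).* Both processes draw their coresets from the current state by the same rule. The chain rule and Girsanov's formula give

$$
\mathrm{KL}(P\|Q)=\frac{\beta^2}4\int_0^T\mathbb E_P\|\nabla(L_{S(s)}-L)(W_s)\|^2\,ds,
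$$

where $S(s)$ is the coreset in use at time $s$.

Under $P$, every selection takes place at a point with law $\pi$, so Theorem 3.3 applies. A coreset's age $h$ is at most $1/\Lambda$, and $\alpha(h)\ge e^{-4h}\ge1-4/\Lambda$. Since $\log M\le\Lambda$, we get $M^{\alpha(h)}\ge e^{-4}M$. Substituting (4) with $j=1$ proves the claim. $\blacksquare$

### A.5 Proofs of the lower bounds

Both proofs use independent copies of a one-dimensional diffusion in an inverted parabola. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The loss $\mathbf 1\{x\le0\}$ smooths to $\Phi(-x)$, whose derivative is $-\varphi(x)$.

For $A\ge4$, define

$$
U(x)=-\frac{x^2}2+\frac{A^2}2\operatorname{dist}(x,[0,A])^2,\qquad \varrho\propto e^{-U}.
$$

**Lemma A.3.** There are absolute constants $c_0>0$ and $C_1\ge1$ such that

$$
\varrho([A-1/A,A])\ge c_0,\qquad \int\Phi(-x)\,d\varrho\le C_1A^2e^{-A^2/2},
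$$

$$
\varrho(x\le1)\le C_1Ae^{-A^2/2},\qquad \varrho(x<-2)\le C_1e^{-2A^2}.
$$

*Proof.* On $[A-1/A,A]$, we have $e^{-U}\ge e^{A^2/2-1}$. On $[0,A]$, we have $e^{-U(x)}\le e^{A^2/2-A(A-x)/2}$. For $y>0$,

$$
e^{-U(A+y)}=e^{A^2/2+Ay-(A^2-1)y^2/2},\qquad e^{-U(-y)}=e^{-(A^2-1)y^2/2}.
$$

Hence $\int e^{-U}\asymp e^{A^2/2}/A$. All four bounds follow by integration, using $\Phi(-x)\le\frac12e^{-x^2/2}$ for $x\ge0$. $\blacksquare$

For $\kappa\ge0$, consider two processes driven by the same Brownian motion:

$$
dX=\big(-U'(X)-\kappa\varphi(X)\big)ds+\sqrt2\,dB,\quad X_0\le A, \tag{7}
$$

$$
dY=Y\,ds+\sqrt2\,dB,\quad Y_0=A .
$$

**Lemma A.4.** We have $Y_s\sim N(Ae^s,e^{2s}-1)$. Conditional on $Y_s=y$ with $Aye^{-s}\ge1$, the probability that $X_s\le Y_s$ is at least $1/2$.

*Proof.* We can write $Y_s=e^s(A+\tilde B_{1-e^{-2s}})$ for a standard Brownian motion $\tilde B$. This gives the law of $Y_s$. The case $s=0$ is immediate. For $s>0$, the reflection principle shows that $Y$ stays nonnegative on $[0,s]$ with conditional probability

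$$
1-\exp\big(-2Aye^{-s}/(1-e^{-2s})\big)\ge\tfrac12 .
$$

Whenever $X>Y\ge0$, we have $(X-Y)'\le X-Y$. By Grönwall's inequality, $X\le Y$ for as long as $Y$ stays nonnegative. $\blacksquare$

*Proof of Theorem 4.1.* For part (b), put $M=1/\mu$ in what follows and use no probe points. Write $\alpha=\alpha(t)$, and let $c_t$ denote positive constants depending only on $t$.

**The instance.** Fix a sufficiently large $A_0(t)\ge4e^t$. Let $A\ge A_0(t)$ be minimal subject to $C_1A^2e^{-A^2/2}\le1/M$. Then

$$
e^{-A^2/2}\ge\frac{c_t}{M\log(eM)}. \tag{8}
$$

Put $c_1=c_0/4$, $n=d=\lceil2k/c_1^3\rceil$ and $m=\lfloor nM\mu\rfloor$. The hypotheses give $nM\mu/2\le m\le n$.

Choose a uniformly random set $\mathcal A\subseteq[n]$ of size $m$. Let $\ell_i(w)=\mathbf 1\{w_i\le0\}$ for $i\in\mathcal A$, and let $\ell_i=0$ otherwise. Take $V_0(w)=\sum_iU(w_i)-\beta L(w)$. Then $\pi=\varrho^{\otimes n}$ for every $\mathcal A$, and $\mathbb E_\pi L\le m/(nM)\le\mu$.

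**Many active examples are omitted.** Let $G$ be the set of indices $i$ such that $W_{0,i}\le A$ and every probe point has a positive $i$th coordinate. This set is independent of $\mathcal A$. By Lemma A.3,

$$
\Pr[i\in G]\ge c_0\big(1-eMe^{-A^2/2}\big)\ge2c_1 .
$$

So the event $\mathcal E=\{|G|\ge c_1n\}$ has probability at least $c_1$.

Every loss indexed by $G$ vanishes near every probe. Given the selector's information and $\mathcal A\setminus G$, the set $\mathcal A\cap G$ is therefore uniform among subsets of $G$ of its size. The conditional mean of $|\mathcal A\cap G\cap S|$ is thus at most $m|S|/|G|$. In part (b), this bound holds for every selector because $m=n$. Restricting to $\mathcal E$ gives

$$
\mathbb E\,|(\mathcal A\cap G)\setminus S|\ge c_1^2m-\frac{mk}{c_1n}\ge\frac{c_1^2m}2 . \tag{9}
$$

**Each omission is costly.** The coordinates in $G$ follow (7) with $\kappa=0$. A Gaussian integral gives

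$$
\mathbb Ee^{-Y_t^2}=\sqrt\alpha\,e^{-(1+\alpha)A^2/2}.
$$

After tilting by $e^{-Y_t^2}$, the variable $Y_t$ is Gaussian with mean $\alpha Ae^t\ge2$. So $\{Y_t\ge2\}$ carries at least half of this integral.

If $Y_t\ge2$ and $-2\le X_t\le Y_t$, then $\varphi(X_t)\ge\varphi(Y_t)$. Lemma A.4 now gives, for every starting point $x\le A$,

$$
\mathbb E_x\varphi(X_t)^2\ge c_te^{-(1+\alpha)A^2/2}-\Pr\nolimits_x[X_t<-2].
$$

For $i\in\mathcal A\setminus S$, the $i$th coordinate of $\nabla(L_S-L)(w)$ equals $\varphi(w_i)/n$, whatever the weights. By (9), stationarity and Lemma A.3, the expected squared error is at least

$$
\frac m{n^2}\Big(\frac{c_1^2c_t}2e^{-(1+\alpha)A^2/2}-C_1e^{-2A^2}\Big).
$$

For $A_0(t)$ large enough, the second term is at most half of the first. Using (8), $m\ge nM\mu/2$ and $n=\Theta(k)$ gives the claimed bound on average over $\mathcal A$. It therefore holds for some fixed $\mathcal A$. $\blacksquare$

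*Proof of Theorem 4.2.* Write $\theta=\theta(t)\in(0,1)$, and let $n$ be large.

**The instance.** Define

$$
d=\lceil n^\theta\rceil,\qquad \kappa=\lfloor n/d\rfloor,\qquad H=(\log n)^{2/(\theta(1-\theta))},\qquad e^{A^2/2}=n/H .
$$

Take $\kappa$ copies of each loss $\mathbf 1\{w_i\le0\}$, $i\in[d]$, and pad the dataset with zero losses. Let $V_0(w)=\sum_iU(w_i)-nL(w)$. Then $\pi=\varrho^{\otimes d}$, and $\mathbb E_\pi[nL]\le C_1A^2H$, which is at most a power of $\log n$. Lemma A.3 also gives

$$
\pi\big(\min_iw_i\le1\big)\le C_1dAH/n=o(1). \tag{10}
$$

We show that the coreset sampler ends in this event with probability $1-o(1)$.

Call a coordinate *unprotected* if it starts at or below $A$ and none of its examples is selected. Since $\mathbb E|S|=o(d)$, there are at least $c_0d/2$ unprotected coordinates with probability $1-o(1)$. Given $W_0$ and the coreset, they follow independent copies of (7).

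**Reaching a critical level.** Let $t'=t-A^{-2}$ and $y=Ae^{-t'}$. The point $y$ lies $A\sqrt{1-e^{-2t'}}\le A\sqrt\theta$ standard deviations below the mean of $Y_{t'}$. Integrating the density of $Y_{t'}$ over $[y-1/A,y]$ and applying Lemma A.4 gives

$$
\Pr[X_{t'}\le y]\ge\frac{c_t}Ae^{-\theta A^2/2}=\frac{c_t}A\Big(\frac Hn\Big)^\theta. \tag{11}
$$

**Falling through it.** We have $(y+2/A)^2\le(1-\theta)A^2+O(1)$. On the interval $I=[0,y+2/A]\subseteq[0,A]$, therefore,

$$
\kappa\varphi(x)\ge c_tH^{1-\theta}\ge c_t\log^2n\ge3A^3 .
$$

So the drift in (7) is at most $-2A^3$ on $I$.

With probability bounded below by an absolute constant, and independently of the past, $\sqrt2B$ oscillates by at most $1/A$ on $[t',t]$. Suppose this happens and $X_{t'}\le y$. During any subinterval of $[t',t]$ spent in $I$, the process then rises by at most $1/A$. In particular, it never reaches $y+2/A$.

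It cannot stay positive throughout $[t',t]$, because the drift would lower it by $2A>y+1/A$. After its last visit to $(-\infty,0]$, it rises by at most $1/A$. Hence $X_t\le1$.

By (11) and independence, the probability that no coordinate ends at or below $1$ is at most

$$
o(1)+\exp\big(-c_tH^\theta/A\big)=o(1),
$$

since $H^\theta\ge\log^2n$ and $A\le\sqrt{2\log n}$. Comparing with (10) completes the proof. $\blacksquare$
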